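# Universal Algorithms: Optimal up to a Constant on Every Convex Domain

Claude

*Autonomous unpublished manuscript*

**Abstract**

Regret bounds for online linear optimisation against i.i.d cost vectors are usually proved for one class of domains at a time, and give only the order of growth. We ask how much can be gained by replacing a general-purpose algorithm such as Subgradient with one designed for the domain at hand. Once Subgradient is allowed to move its base point, as in FTRL-Proximal, the answer is a constant. On every compact convex domain, and for almost every mean cost vector in an exponential family, the largest lead that a given competitor ever attains has finite expectation. We also compute the optimal pseudo-regret up to an additive $O(1)$, as a potential of the Hessian measure of the support function. Subgradient with a fixed base point pays one explicit extra term. It follows that Subgradient has bounded pseudo-regret at almost every mean where the competitor does. The optimal rate need not be constant or logarithmic: on one planar domain it is $\log\log N$ for almost every mean.

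**Keywords:** online linear optimisation, subgradient, instance optimality, prequential efficiency, singular integrals

## 1. Introduction

Anderson and Leith (2020) prove that the lazy Subgradient algorithm is *universal* on polytopes. It has $O(\sqrt N)$ regret against antagonistic cost vectors and bounded pseudo-regret against i.i.d ones. They emphasise that Subgradient was not designed for this purpose, and they look for the other domains on which the property holds.

This suggests a question about the algorithm rather than the domain.

> *Fix an arbitrary convex domain. How much better than Subgradient is an algorithm built for that domain? In particular, can it have bounded pseudo-regret where Subgradient does not?*

At a single mean cost vector the question is empty, because a competitor can guess the optimal action and play it forever. We therefore disregard sets of means of Lebesgue measure zero, as is customary in the theory of superefficiency.

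Anderson and Leith point to Alexandrov's theorem, that convex functions are twice differentiable almost everywhere, as a constraint on the possible domains. One might hope it reduces our question to the smooth case. However a second-order expansion at a point determines the pseudo-regret only up to $o(\log N)$. That error hides the difference between bounded and unbounded pseudo-regret, and we shall see it can contain the entire answer.

We answer the question with error $O(1)$, and with no assumption on the boundary of the domain.

### 1.1 Related Work

Huang et al. (2017) show Follow-the-Leader has bounded expected regret on polytopes with a unique optimal vertex, and logarithmic regret on strongly convex domains. They prove a matching worst-case lower bound on ellipses, and express the regret through Bregman divergences of the support function, as we do. Subgradient is analysed on these two classes by Anderson and Leith (2020, 2021). Tsuchiya and Ito (2024) obtain $O(\log N)$ when the domain is enclosed in a suitable sphere through the optimal action. Mayo (2026) gives bounds for $\ell_p$ balls that adapt to a stochastic signal. These results concern the order of growth under a geometric hypothesis.

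Two sharper results are known in special settings. Kotłowski (2018) proves Follow-the-Leader is minimax on the simplex for independent binary losses. Duchi and Ruan (2021) develop a first-order local minimax theory for smooth constraints, and observe that standard gradient methods can be suboptimal when the constraints are nonlinear.

Our optimality criterion is a form of the *prequential efficiency* of Dawid (1984). For logarithmic loss a Bayesian forecaster trails any rival by a finite amount, for almost every parameter. Skouras and Dawid (1998, 1999) study squared loss and plug-in forecasters, and Rissanen (1984) proves a related almost-everywhere bound for coding. This is the closest earlier work to Theorem 1, and Lemma 6 adapts its martingale argument. That argument needs curvature in the loss, which a linear cost on a general convex set does not have.

To supply the curvature we use the double envelope of Lasry and Lions (1986). Our estimate of its contact set follows the rolling-ball argument of McMullen (1974); see also Azagra et al. (2023). The error is controlled by the integral of Marcinkiewicz (Stein, 1970, Chapter I).

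### 1.2 Results and Contribution

Theorem 1 in Section 2 says no competitor gains more than a constant on Follow-the-Leader or FTRL-Proximal, outside a null set of means. The means at which it gains more than $t$ have volume $O(\log t/t)$ in any compact set of admissible means. This holds uniformly over all competitors and all domains of unit diameter. Since FTRL-Proximal has $O(\sqrt N)$ antagonistic regret, one existing algorithm combines the worst-case guarantee with i.i.d optimality up to a constant on every domain.

Theorem 8 in Section 3 says the optimal pseudo-regret is $\operatorname{tr}(\Sigma M_N(a))+O(1)$. Here $a$ and $\Sigma$ are the mean and covariance of the costs, and $M_N$ is an explicit matrix determined by the domain. Subgradient behaves as though $\Sigma$ had an extra rank-one term. Corollary 11 then answers the question above, and Section 3.1 gives examples.

### Terminology and Notation

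The *domain* $\mathcal X\subset\mathbb R^d$, with $d\ge2$, is compact and convex with diameter $D>0$. It may have empty interior. We write $P_{\mathcal X}$ for the Euclidean projection, $B(\rho)$ for the closed ball of radius $\rho$ about the origin, and $\omega$ for the area of the unit sphere. The support function, with the sign suited to minimisation, is
$$h(u)=\max\{-u\cdot x: x\in\mathcal X\}.$$

The cost vectors $a_1,a_2,\ldots$ are i.i.d with mean $a$ and covariance $\Sigma$. Their distribution is always *regular*, meaning $\|a_n\|\le L$ for some $L$ and $\Sigma$ is positive definite. Write $\bar a_n=(a_1+\ldots+a_n)/n$. For $x^*$ a minimiser of $a\cdot x$ over $\mathcal X$, the pseudo-regret is
$$R_N=\mathbb E\Big[\sum_{n=1}^N a\cdot(x_n-x^*)\Big].$$

Lower bounds require a family of distributions, and each regular distribution $\nu$ generates one. Let $\psi(\theta)=\log\int e^{\theta\cdot b}\,\nu(db)$ and let $\Omega$ be the interior of the convex hull of the support. Then $\nabla\psi:\mathbb R^d\to\Omega$ is a diffeomorphism (Brown, 1986, Chapter 3). For $a=\nabla\psi(\theta)$ put
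$$\nu_a(db)=e^{\theta\cdot b-\psi(\theta)}\nu(db).$$
This distribution is regular with mean $a$, and its covariance $\Sigma_a$ is continuous in $a$. We write $\mathbb E_a$ for the corresponding expectation. For example the uniform distribution on $\{-1,1\}^d$ generates all product distributions with that support.

A *competitor* is any measurable rule that selects $x'_n\in\mathcal X$ from $a_1,\ldots,a_{n-1}$ and an independent random seed. It may depend on $\mathcal X$ and $\nu$, and need not have any antagonistic guarantee.

> **Algorithm 1: Lazy Subgradient with Fixed or Moving Base Point**
>
> **Data:** Domain $\mathcal X$. Base point $y_1\in\mathcal X$. Parameter $\eta>0$.
>
> 1. Play $x_1=y_1$.
> 2. For $n=1,2,\ldots$ observe $a_n$ and play $x_{n+1}=P_{\mathcal X}(c_n-\eta\sqrt n\,\bar a_n)$, where
>
> $$c_n=y_1\quad\textbf{(Subgradient)}\qquad\text{or}\qquad c_n=\sum_{i=1}^n\frac{\sqrt i-\sqrt{i-1}}{\sqrt n}\,x_i\quad\textbf{(Proximal)}.$$

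The second variant is FTRL-Proximal. By Theorem 2 of McMahan (2017) its regret against arbitrary cost vectors of norm at most $L$ is at most $(D^2/2\eta+\eta L^2)\sqrt N$. Follow-the-Leader (FTL) plays an arbitrary $x_1$ and then a measurably chosen minimiser $x_{n+1}$ of $\bar a_n\cdot x$.

## 2. Competitors

Given actions $x_n$ and a competitor $x_n'$, define
$$\operatorname{Lead}(a)=\mathbb E_a\Big[\sup_{N\ge0}\ \sum_{n=1}^N a_n\cdot(x_n-x'_n)\Big].$$
The supremum is inside the expectation, so the competitor may choose the horizon in hindsight. In particular its pseudo-regret satisfies $R'_N\ge R_N-\operatorname{Lead}(a)$ for every $N$.

**Theorem 1** *Let $\nu$ be regular, $K\subset\Omega$ compact and $\kappa>0$. There is a constant $C=C(\nu,K,\kappa)$ with the following property. On any domain $\mathcal X$, let $x_n$ be the actions of FTL, or of Proximal with $\eta=\kappa D$. Then for every competitor and every $t\ge2$,*
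$$\operatorname{vol}\{a\in K:\operatorname{Lead}(a)>tD\}\le C\,\frac{\log t}{t}.$$
*In particular $\operatorname{Lead}(a)<\infty$ for almost every $a\in\Omega$.*

The plan is to compare both players with a fictitious Bayesian benchmark, whose costs come from a smooth function lying above $h$. Smoothness prevents any competitor from getting far ahead of the benchmark. At most means where the function touches $h$, our algorithms keep pace with the benchmark.

By translating and rescaling we assume $0\in\mathcal X$ and $D=1$, so all actions have norm at most $1$. Fix $\Lambda\ge2$. The first two lemmas are proved in Appendix A.

**Lemma 2** *There is a differentiable convex function $f$ with $h\le f\le h+1$, whose gradient is $\Lambda$-Lipschitz and has norm at most $1$, with the following properties. Write $\Gamma=\{u:f(u)=h(u)\}$ and $\delta(u)=\operatorname{dist}(u,\Gamma)$.*

*(a) For all $u\in\mathbb R^d$ and $x\in\mathcal X$ we have $f(u)+u\cdot x\ge\|x+\nabla f(u)\|^2/2\Lambda$.*

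*(b) If $x$ minimises $u\cdot x$ over $\mathcal X$ then*
$$f(u)+u\cdot x=f(u)-h(u)\le\tfrac12\Lambda\delta(u)^2\qquad\text{and}\qquad\|x+\nabla f(u)\|\le\Lambda\delta(u).$$

*(c) We have $\delta\le1/\Lambda$ everywhere, and $\operatorname{vol}(B(\rho)\setminus\Gamma)\le\omega\rho^{d-1}/\Lambda$ for $\rho\ge1$.*

**Lemma 3** *The Marcinkiewicz integral $J(a)=\int_{\mathbb R^d}\delta(a+z)\|z\|^{-d-1}dz$ satisfies*
$$\int_{\Gamma\cap B(\rho)}J(a)\,da\le C(d,\rho)/\Lambda\qquad\text{for }\rho\ge1.$$

Define the fictitious cost of forecasting $m$, when the cost vector is $b$, by
$$\ell(m,b)=-f(m)-\nabla f(m)\cdot(b-m).$$
It is related to the cost of a real action $x$ by the identity
$$b\cdot x-\ell(m,b)=\big(f(m)+m\cdot x\big)+(b-m)\cdot\big(x+\nabla f(m)\big).\tag{1}$$

The next two lemmas apply to all three algorithms and will be used again in Section 3. In both, the costs have any regular distribution with mean $a\in\Gamma$. By Lemma 2(b) the minimiser $x^*=-\nabla f(a)$ is unique. In Lemmas 4, 5 and 7 the letter $C$ denotes constants depending only on $d,L,\eta$ and a positive lower bound for the eigenvalues of $\Sigma$.

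The optimality condition for the projection says $x_{n+1}$ minimises $u_n\cdot x$ over $\mathcal X$, where
$$u_n=\bar a_n+\frac{w_n}{\sqrt n},\qquad w_n=\frac{x_{n+1}-c_n}{\eta}.$$
The same holds for FTL with $w_n=0$. Put $z_n=u_n-a$, and put
$$w=(x^*-y_1)/\eta\ \text{ for Subgradient},\qquad w=0\ \text{ for Proximal and FTL}.$$
Let $G$ be Gaussian with mean $w$ and covariance $\Sigma$. Write $\|U\|_{\rm rms}=(\mathbb E\|U\|^2)^{1/2}$ and $\gamma_n=\min\{1,\Lambda n^{-1/4}\}$. Splitting the sum at $n=\Lambda^4$ shows
$$\sum_{n\ge1}\gamma_n/n\le C\log\Lambda.\tag{2}$$

**Lemma 4** *We have $\|z_n\|_{\rm rms}\le C/\sqrt n$ and $\|w_n-w\|_{\rm rms}\le C\gamma_n$. Moreover suppose $F:\mathbb R^d\to\mathbb R$ satisfies*
$$|F(z)-F(z')|\le\beta\,(\|z\|+\|z'\|)\,\|z-z'\|\quad\text{for all }z,z'.\tag{3}$$
*Then $\sum_{n\ge1}\big|\mathbb EF(z_n)-\mathbb EF(G/\sqrt n)\big|\le C\beta\log\Lambda$.*

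**Proof** Since $c_n\in\mathcal X$ we have $\|w_n\|\le1/\eta$, which gives the first bound. Lemma 2(b) and $\delta(u_n)\le\|z_n\|$ give
$$\|x_{n+1}-x^*\|\le\|x_{n+1}+\nabla f(u_n)\|+\|\nabla f(u_n)-\nabla f(a)\|\le2\Lambda\|z_n\|.$$
Hence $\|x_i-x^*\|_{\rm rms}\le C\Lambda/\sqrt i$ for all $i\ge1$. For Proximal we use $\sqrt i-\sqrt{i-1}\le1/\sqrt i$ to deduce $\|c_n-x^*\|_{\rm rms}\le C\Lambda(1+\log n)/\sqrt n$. In all cases $\|w_n-w\|_{\rm rms}\le C\Lambda n^{-1/4}$. Since also $\|w_n-w\|\le1/\eta$, the second bound follows.

Now $\sqrt n\,z_n=\sqrt n(\bar a_n-a)+w_n$. By Theorem 12 in Appendix B, for each $n$ there is a coupling with $\|\sqrt n\,z_n-G\|_{\rm rms}\le C\gamma_n$. By (3) and Cauchy–Schwarz the $n$th term of the series is at most $C\beta\gamma_n/n$. Apply (2). ∎

The next lemma says that playing $x_{n+1}$ costs almost the same as forecasting $u_n$.

**Lemma 5** *For $r_n=a\cdot x_{n+1}-\ell(u_n,a)$ we have*
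$$\sum_{n\ge1}\mathbb E\big[\|z_n\|\delta(u_n)\big]\le C\big(J(a)+\log\Lambda\big),\qquad\sum_{n\ge1}\mathbb E|r_n|\le C\Lambda\big(J(a)+\log\Lambda\big).$$

**Proof** The function $z\mapsto\|z\|\delta(a+z)$ satisfies (3) with $\beta=1$, because $\delta$ is $1$-Lipschitz and vanishes at $a$. So we may replace $z_n$ with $G/\sqrt n$ in the first series, at cost $C\log\Lambda$.

The density $\varphi$ of $G$ satisfies $\varphi(y)\le C(1+\|y\|)^{-d-4}$. Therefore the densities of the variables $G/\sqrt n$ sum to
$$\sum_{n\ge1}n^{d/2}\varphi(\sqrt n\,z)\le C\sum_{n\le\|z\|^{-2}}n^{d/2}+C\|z\|^{-d-4}\sum_{n>\|z\|^{-2}}n^{-2}\le C\|z\|^{-d-2}.$$
Integrating against $\|z\|\delta(a+z)$ gives at most $CJ(a)$. This proves the first bound. The second follows because (1) and Lemma 2(b) give
$$|r_n|\le\tfrac12\Lambda\delta(u_n)^2+\Lambda\|z_n\|\delta(u_n)\le2\Lambda\|z_n\|\delta(u_n).\qquad∎$$

We will also need the Bregman divergence
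$$F_a(z)=f(a)+\ell(a+z,a)=f(a)-f(a+z)+z\cdot\nabla f(a+z).\tag{4}$$
It satisfies (3) with $\beta=2\Lambda$. Indeed $F_a(z)-F_a(z')$ equals
$$\big[f(a+z')-f(a+z)-\nabla f(a+z)\cdot(z'-z)\big]+z'\cdot\big(\nabla f(a+z)-\nabla f(a+z')\big),$$
which has absolute value at most $\frac12\Lambda\|z-z'\|^2+\Lambda\|z'\|\|z-z'\|$.

Now we define the benchmark. Let $m_0\in\Omega$ be the mean of $\nu$ and put
$$m_n=\frac{m_0+a_1+\ldots+a_n}{n+1},\qquad\Phi_N=\sum_{n=0}^{N-1}\ell(m_n,a_{n+1}).$$
Lemma 13 in Appendix B provides a prior $\Pi$ on $\Omega$, depending only on $\nu$, under which $m_n$ is the conditional mean of $a_{n+1}$.

**Lemma 6** *For any competitor, the variable $W=\sup_{N\ge0}\big(\Phi_N-\sum_{n=1}^Na_n\cdot x'_n\big)$ satisfies*
$$\Pi\{a:\mathbb E_aW>2L^2\Lambda\log\Lambda\}\le2/\Lambda.$$

**Proof** Draw $a$ from $\Pi$ and then draw the costs from $\nu_a$. Let $\mathcal F_n$ be generated by $a_1,\ldots,a_n$ and the competitor's seed. Put $v_n=x'_{n+1}+\nabla f(m_n)$. By (1) and Lemma 2(a),
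$$Y_n:=a_{n+1}\cdot x'_{n+1}-\ell(m_n,a_{n+1})\ge\frac{\|v_n\|^2}{2\Lambda}+(a_{n+1}-m_n)\cdot v_n.$$
Given $\mathcal F_n$, the last term has mean zero and lies in an interval of length $2L\|v_n\|$. For $\lambda=1/(L^2\Lambda)$, Hoeffding's lemma gives
$$\mathbb E\big[e^{-\lambda Y_n}\mid\mathcal F_n\big]\le\exp\Big(-\frac{\lambda\|v_n\|^2}{2\Lambda}+\frac{\lambda^2L^2\|v_n\|^2}{2}\Big)=1.$$
Thus $\exp(-\lambda\sum_{n<N}Y_n)$ is a nonnegative supermartingale starting from $1$. The maximal inequality gives $\Pr(W>s)\le e^{-\lambda s}$ for $s\ge0$, and so $\mathbb Ee^{\lambda W/2}\le2$. By Jensen's inequality $\int\exp(\lambda\,\mathbb E_aW/2)\,\Pi(da)\le2$. Markov's inequality finishes the proof. ∎

**Lemma 7** *For $a\in\Gamma\cap\Omega$, the actions of FTL and Proximal satisfy*
$$\mathbb E_a\Big[\sup_{N\ge0}\Big|\sum_{n=1}^Na_n\cdot x_n-\Phi_N\Big|\Big]\le C\Lambda\big(J(a)+\log\Lambda\big).$$

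**Proof** The first turn contributes at most $C$. For $n\ge1$ put $v_n=x_{n+1}+\nabla f(m_n)$ and write
$$a_{n+1}\cdot x_{n+1}-\ell(m_n,a_{n+1})=r_n+\big[F_a(z_n)-F_a(m_n-a)\big]+(a_{n+1}-a)\cdot v_n.$$
Lemma 5 bounds the sum of the first terms. Since $w=0$ and $\|\bar a_n-m_n\|\le2L/(n+1)$, Lemma 4 gives
$$\|u_n-m_n\|_{\rm rms}\le C\gamma_n/\sqrt n.$$
By (3) the second term therefore has expected absolute value at most $C\Lambda\gamma_n/n$. These bounds sum to at most $C\Lambda\log\Lambda$.

The third terms are martingale differences of size at most $2L\|v_n\|$. Lemma 2(b) gives $\|v_n\|\le\Lambda\delta(u_n)+\Lambda\|u_n-m_n\|$. Using $\delta(u_n)^2\le\|z_n\|\delta(u_n)$ and $\gamma_n^2\le\gamma_n$, we get from Lemma 5 and (2) that
$$\sum_{n\ge1}\mathbb E_a\|v_n\|^2\le C\Lambda^2\big(J(a)+\log\Lambda\big).$$
By Doob's inequality the expected supremum of the absolute value of the martingale is at most $C\Lambda(J(a)+\log\Lambda)^{1/2}$. This suffices because $\log\Lambda\ge\log2$. ∎

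**Proof of Theorem 1** Discard from $K$ the means with $a\notin\Gamma$, those in $\Gamma$ with $J(a)>1$, and those with $\mathbb E_aW>2L^2\Lambda\log\Lambda$. The density of $\Pi$ is bounded below on $K$. So Lemmas 2(c), 3 and 6 show the discarded set has volume at most $C_0/\Lambda$.

The eigenvalues of $\Sigma_a$ are also bounded below on $K$. For the remaining means we add the bound on $\mathbb E_aW$ to that of Lemma 7 and get
$$\operatorname{Lead}(a)\le C_1\Lambda\log\Lambda.$$
Here $C_0$ and $C_1\ge2$ depend only on $\nu,K,\kappa$.

Given $t\ge2$, take $\Lambda=t/(C_1\log t)$, which is at most $t$. If $\Lambda\ge2$ then $C_1\Lambda\log\Lambda\le t$ and the bound follows. Otherwise $\log t/t>1/(2C_1)$ and the bound holds with $C=2C_1\operatorname{vol}(K)$. For the last assertion let $t\to\infty$ and exhaust $\Omega$ by compact sets. ∎

The rate is sharp up to the logarithm. Let $\mathcal X$ be the segment from $-e_1$ to $e_1$, let $\nu$ be uniform on $\{-1,1\}^d$, and let the competitor always play $-e_1$. Suppose the first coordinate $s$ of $a$ is small and positive. By the Berry–Esseen theorem FTL plays $e_1$ with probability bounded below on all but a bounded number of the first $s^{-2}$ turns. Each such turn costs $2s$. Thus $\operatorname{Lead}(a)\ge c/s$, and for $K=[-\frac12,\frac12]^d$ the volume in the theorem is at least $c'/t$.

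## 3. The Pseudo-Regret up to a Constant

Since $h$ is convex, its distributional Hessian is a measure $\mu$ on $\mathbb R^d$ with values in the positive semidefinite matrices. For a polytope $\mu$ is carried by the inward normal cones of the edges. For a smooth, positively curved domain its density on the unit sphere records the principal radii of curvature. Define
$$M_N(a)=\frac1\omega\int_{\mathbb R^d}\frac{\mu(du)}{\big(\|u-a\|^2+1/N\big)^{d/2}}.$$
The integral converges, as the proof of Lemma 10 shows. The matrices $M_N(a)$ are positive semidefinite and increase with $N$.

**Theorem 8** *For each domain $\mathcal X$ there is a null set of means outside which the following holds. The minimiser $x^*$ is unique and $M_N(a)=O(\log N)$. For every regular distribution with mean $a$ and covariance $\Sigma$, every $y_1\in\mathcal X$ and every $\eta>0$, we have*
$$R_N=\operatorname{tr}\big(\Sigma M_N(a)\big)+O(1)\qquad\text{for FTL and Proximal,}$$
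$$R_N=\operatorname{tr}\big(\Sigma M_N(a)\big)+\frac{(x^*-y_1)^{\mathsf T}M_N(a)(x^*-y_1)}{\eta^2}+O(1)\qquad\text{for Subgradient.}$$

In this section implied constants may depend on everything except $N$. Note that a single null set serves for all distributions and parameters.

We keep the normalisation and notation of Section 2. Let $H=\nabla^2f$ wherever the Lipschitz map $\nabla f$ is differentiable, and $H=0$ on the remaining null set. Then $\|H\|\le\Lambda$. We will compare both $R_N$ and $M_N(a)$ with
$$I_N(a)=\frac1\omega\int_{N^{-1/2}<\|z\|<1}\frac{H(a+z)}{\|z\|^d}\,dz.$$

The pseudo-regret turns out to be a sum, over all scales, of averages of $H$ around $a$. The shape of the averaging kernel depends on $\Sigma$ and $w$. The next lemma says that only its total mass matters. It is proved in Appendix C.

**Lemma 9** *For almost every $a$, every Schwartz function $\xi:\mathbb R^d\to\mathbb R$ satisfies*
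$$\int_{N^{-1/2}}^1\int_{\mathbb R^d}\xi(y)H(a+ry)\,dy\,\frac{dr}r=\Big(\int\xi\Big)I_N(a)+O(1).$$

The following lemma says that smoothing $h$ changes the potential by a bounded amount.

**Lemma 10** *If $a\in\Gamma$ and $J(a)<\infty$ then $M_N(a)=I_N(a)+O(1)$.*

**Proof** Put $k_N(z)=(\|z\|^2+1/N)^{-d/2}$. Its derivatives of order $j\le2$ are bounded by $C\|z\|^{-d-j}$, uniformly in $N$. We claim
$$\omega M_N(a)=\int h(a+z)\nabla^2k_N(z)\,dz,\qquad\int k_N(z)H(a+z)\,dz=\int f(a+z)\nabla^2k_N(z)\,dz.$$
To see this multiply $k_N$ by $\chi(z/\rho)$, where $\chi$ is a smooth radially decreasing cutoff equal to $1$ near the origin, and integrate by parts. As $\rho\to\infty$ the right-hand sides converge by dominated convergence, since $h$ and $f$ grow at most linearly. The traces of the left-hand sides converge monotonically. Hence these integrals converge absolutely and the identities hold.

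Subtract the identities and use $0\le f(a+z)-h(a+z)\le\frac12\Lambda\|z\|\delta(a+z)$ to get
$$\Big\|\omega M_N(a)-\int k_N(z)H(a+z)\,dz\Big\|\le C\Lambda J(a).$$
It remains to compare the last integral with $\omega I_N(a)$. The ball $\|z\|\le N^{-1/2}$ contributes $O(1)$ since $k_N\le N^{d/2}$. The region $\|z\|\ge1$ contributes $O(1)$ since there $k_N\le2^{d/2}k_1$. On the annulus between them we have
$$0\le\|z\|^{-d}-k_N(z)\le\frac{d}{2N}\|z\|^{-d-2},$$
and the right-hand side has integral $O(1)$ over the annulus. ∎

**Proof of Theorem 8** By Lemmas 2(c), 3 and 9, for almost every $a$ there is an integer $\Lambda\ge2$ such that $a\in\Gamma$, $J(a)<\infty$, and the conclusion of Lemma 9 holds at $a$. These conditions involve only $\mathcal X$. Fix such $a$ and $\Lambda$. Then $x^*$ is unique, and Lemma 10 gives $M_N(a)=O(\log N)$.

Since $f(a)=h(a)=-a\cdot x^*$, the definition (4) gives
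$$a\cdot(x_{n+1}-x^*)=r_n+F_a(z_n).$$
Hence Lemmas 4 and 5 show
$$R_N=\sum_{n=1}^N\mathbb EF_a(G/\sqrt n)+O(1).$$

For almost every $z$, the function $s\mapsto f(a+sz)$ has second derivative $z^{\mathsf T}H(a+sz)z$ for almost every $s$. Integration by parts then gives $F_a(z)=\int_0^1s\,z^{\mathsf T}H(a+sz)z\,ds$. So the bounded function $q(r)=\mathbb E[G^{\mathsf T}H(a+rG)G]$ satisfies
$$\mathbb EF_a(G/\sqrt n)=\int_0^{n^{-1/2}}r\,q(r)\,dr.$$
Summing over $n$ we obtain
$$R_N=\int_0^1r\,q(r)\min\{N,\lfloor r^{-2}\rfloor\}\,dr+O(1)=\int_{N^{-1/2}}^1q(r)\,\frac{dr}r+O(1).$$

Apply Lemma 9 to each function $\xi(y)=y(i)y(j)\varphi(y)$, where $\varphi$ is the density of $G$. The integrals of these functions are the entries of $\Sigma+ww^{\mathsf T}$. Therefore
$$R_N=\operatorname{tr}\big((\Sigma+ww^{\mathsf T})I_N(a)\big)+O(1).$$
Use Lemma 10 to replace $I_N(a)$ with $M_N(a)$, and substitute the value of $w$. ∎

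The same formulas hold for the expected regret against the best action in hindsight. That quantity exceeds $R_N$ by $N\,\mathbb E[h(\bar a_N)-h(a)]$, which lies between $0$ and $N\,\mathbb E[f(\bar a_N)-f(a)]\le\frac12\Lambda\operatorname{tr}\Sigma$.

We can now answer the question from the Introduction.

**Corollary 11** *Fix a domain, a regular distribution $\nu$ and a competitor with pseudo-regret $R'_N$. For almost every $a\in\Omega$ the following hold under $\nu_a$.*

*(a) The competitor has $R'_N\ge\operatorname{tr}(\Sigma_aM_N(a))-O(1)$.*

*(b) Subgradient has $R_N\le(1+w^{\mathsf T}\Sigma_a^{-1}w)\,R'_N+O(1)$, where $w=(x^*-y_1)/\eta$. In particular its pseudo-regret is bounded if the competitor's is.*

*(c) Subgradient has bounded pseudo-regret if and only if $\int\|u-a\|^{-d}\operatorname{tr}\mu(du)<\infty$.*

**Proof** Part (a) combines Theorems 1 and 8 for FTL. By Cauchy–Schwarz, $ww^{\mathsf T}\preceq(w^{\mathsf T}\Sigma_a^{-1}w)\Sigma_a$. Since $M_N(a)\succeq0$, part (b) follows from (a) and Theorem 8. Since $\Sigma_a+ww^{\mathsf T}$ is positive definite, $R_N$ is bounded exactly when $\operatorname{tr}M_N(a)$ is. Monotone convergence gives (c). ∎

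Part (c) is an almost-everywhere answer to a problem in Section 5.4 of Anderson and Leith (2020), who ask for one condition covering both polytopes and curved domains.

### 3.1 Examples

| Domain | Optimal pseudo-regret | Extra term for Subgradient |
|---|---|---|
| Polytope | $0$ | $0$ |
| Unit ball, $y_1=0$ | $\dfrac{\operatorname{tr}\Sigma-\hat a^{\mathsf T}\Sigma\hat a}{2\lVert a\rVert}\log N$ | $0$ |
| $h$ is $C^3$ off the origin | $\frac12\operatorname{tr}(\Sigma\nabla^2h(a))\log N$ | $\frac12w^{\mathsf T}\nabla^2h(a)w\,\log N$ |
| Example 3 with $\alpha=0$ | $\dfrac{\log2}{2\pi\lVert a\rVert}\,\tau^{\mathsf T}\Sigma\tau\,\log\log N$ | $\dfrac{\log2}{2\pi\lVert a\rVert}(\tau\cdot w)^2\log\log N$ |

Table 1: All entries hold up to an additive $O(1)$ for almost every $a$. Here $\hat a=a/\|a\|$ and $w=(x^*-y_1)/\eta$. In the last row $\tau$ is a unit vector perpendicular to $a$.

**Example 1** For a polytope, $h$ is linear near almost every $a$. Thus $\mu$ vanishes near $a$ and $M_N(a)$ is bounded.

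**Example 2** Suppose $\mathcal X$ has interior and $h$ is $C^3$ off the origin. Near each $a\ne0$ the measure $\mu$ has a Lipschitz density, so
$$M_N(a)=\tfrac12\nabla^2h(a)\log N+O(1).$$

For the unit ball $\nabla^2h(a)=(I-\hat a\hat a^{\mathsf T})/\|a\|$, which gives the second row. It follows that the $O(1)$ bound for the ball stated as Theorem 2 of Anderson and Leith (2020) cannot hold. Their Lemma 4 treats an integral $\int_0^1e^{-cnx}dx$ as exponentially small, whereas it has order $1/n$. The revised version of that paper is confined to polytopes.

The ball is nonetheless distinguished. *Among the domains of this example, Subgradient is within $O(1)$ of optimal for almost every mean exactly when $\mathcal X$ is a ball centred at $y_1$.* Indeed $x^*(a)=-\nabla h(a)$, so
$$\nabla_a\|x^*(a)-y_1\|^2=-2\eta\,\nabla^2h(a)\,w.$$
Since $\nabla^2h\succeq0$, the coefficient $w^{\mathsf T}\nabla^2h(a)w$ vanishes almost everywhere exactly when $\|x^*(a)-y_1\|$ is constant on $\mathbb R^d\setminus\{0\}$. The points $x^*(a)$ make up the boundary of $\mathcal X$, which proves the claim.

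**Example 3** Fix $0\le\alpha<1$. For $j\ge2$ let $\mathcal X_j\subset\mathbb R^2$ be a regular polygon with centre $0$, with $2^j$ sides and with perimeter $p_j=j^{\alpha-2}$. Let $\mathcal X$ be the Minkowski sum of all the $\mathcal X_j$. Support functions add, and hence so do the matrices $M_N$.

For a polygon, an edge of length $l$ and unit direction $\tau_e$ contributes to $\mu$ the matrix $l\,\tau_e\tau_e^{\mathsf T}$ times length measure on the ray spanned by its inner normal. Let $\|a\|=1$ and let $\phi_e\in[0,\pi]$ be the angle between $a$ and that ray. With absolute implied constants we have $\tau_e\tau_e^{\mathsf T}=\tau\tau^{\mathsf T}+O(\phi_e)$ and
$$\int_0^\infty\frac{ds}{(s-\cos\phi_e)^2+\sin^2\phi_e+1/N}=\frac{\pi}{\sqrt{\phi_e^2+1/N}}+O(1).$$
For $\phi_e\le\pi/4$ this follows by extending the integral to the whole line. For larger $\phi_e$ both sides are bounded.

The normals of $\mathcal X_j$ are spaced $2\pi/2^j$ apart. Put $U_j=2^j\min_e\phi_e/\pi\in[0,1]$. Set aside the nearest normal on each side of $a$ and compare the sum over the others with an integral. We find that $\mathcal X_j$ contributes
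$$\frac{p_j}{2^{j+1}}\sum_e\frac{\tau\tau^{\mathsf T}}{\sqrt{\phi_e^2+1/N}}+O(p_j)=\frac{p_j}{2\pi}\log\min\{2^j,\sqrt N\}\;\tau\tau^{\mathsf T}+O(p_j/U_j)$$
to $M_N(a)$, again with absolute constants.

For $a$ uniform on the circle, each $U_j$ is uniform on $[0,1]$. Hence
$$\sum_j\mathbb E\min\{1,p_j/U_j\}=\sum_jp_j\big(1+\log(1/p_j)\big)<\infty,$$
and so $\sum_jp_j/U_j$ converges for almost every direction. Homogeneity of $h$ gives $M_N(ra)=M_{r^2N}(a)/r$ for $r>0$. We conclude that for almost every $a\in\mathbb R^2$,
$$M_N(a)=\frac{\tau\tau^{\mathsf T}}{2\pi\|a\|}\sum_{j\ge2}j^{\alpha-2}\min\{j\log2,\tfrac12\log N\}+O(1).$$
For $\alpha=0$ the sum is $\log2\cdot\log\log N+O(1)$. For $0<\alpha<1$ it has order $(\log N)^\alpha$. By Corollary 11 no algorithm improves on these rates on a set of means of positive measure.

## 4. Open Problems

### 4.1 Constants

We do not know whether the factor $\log t$ in Theorem 1 can be removed. The constant there is independent of the domain, but it depends on the dimension and the family of distributions. A dimension-free version, with volume replaced by a suitable prior, would be closer to the bounds of Anderson and Leith (2020).

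### 4.2 Degenerate Noise

The proofs of Lemma 5 and Theorem 8 use the density of $G$. When $\Sigma$ is singular, the averages of $H$ are taken over affine subspaces that may vary with $a$. We do not know whether one null set still serves for all distributions.

## Appendix A: Convex Geometry

**Proof of Lemma 2** Define
$$g(v)=\max_{x\in\mathcal X}\Big(-v\cdot x+\frac{\|x\|^2}{2\Lambda}\Big),\qquad f(u)=\min_{v\in\mathbb R^d}\Big(g(v)+\frac\Lambda2\|u-v\|^2\Big).$$
The function $g$ is convex and $1$-Lipschitz, and $f$ is its Moreau envelope. We use the following standard facts (Moreau, 1965). The minimiser $v=p(u)$ is unique and $p$ is $1$-Lipschitz. The function $f$ is convex and differentiable. Its gradient $\nabla f(u)=\Lambda(u-p(u))$ is $\Lambda$-Lipschitz and is a subgradient of $g$ at $p(u)$. In particular $\|\nabla f\|\le1$. Clearly $f\le g\le h+1$.

(a) For $x\in\mathcal X$ and $v=p(u)$ we have
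$$f(u)\ge-v\cdot x+\frac{\|x\|^2}{2\Lambda}+\frac\Lambda2\|u-v\|^2=-u\cdot x+\frac{\|x+\nabla f(u)\|^2}{2\Lambda}.$$
This also shows $f\ge h$.

(c) Given any $v$, let $x$ attain the maximum defining $g(v)$ and put $u=v-x/\Lambda$. Then
$$f(u)\le g(v)+\frac\Lambda2\|u-v\|^2=-u\cdot x\le h(u)\le f(u).$$
Hence $u\in\Gamma$ and $p(u)=v$. Since $\|u-v\|\le1/\Lambda$ we get $\delta(v)\le1/\Lambda$. We also see that $p(\Gamma\cap B(\rho))$ contains $B(\rho-1/\Lambda)$. A $1$-Lipschitz map does not increase volume, so
$$\operatorname{vol}(B(\rho)\setminus\Gamma)\le\operatorname{vol}B(\rho)-\operatorname{vol}B(\rho-1/\Lambda)\le\omega\rho^{d-1}/\Lambda.$$

(b) Let $u'$ be a nearest point to $u$ in the closed set $\Gamma$, and let $x'\in\mathcal X$ minimise $u'\cdot x'$. Then $f(u')+u'\cdot x'=0$, so (a) gives $\nabla f(u')=-x'$. By smoothness,
$$f(u)\le f(u')-x'\cdot(u-u')+\tfrac12\Lambda\delta(u)^2=-u\cdot x'+\tfrac12\Lambda\delta(u)^2\le h(u)+\tfrac12\Lambda\delta(u)^2.$$
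This is the first inequality. Combining it with (a) gives the second. ∎

**Proof of Lemma 3** Since $\delta\le1/\Lambda$, the region $\|z\|>1$ contributes at most $\omega/\Lambda$ to each $J(a)$. For the rest put $u=a+z$ and exchange the order of integration. Only points $u\in B(\rho+1)\setminus\Gamma$ contribute, and every $a\in\Gamma$ has $\|a-u\|\ge\delta(u)$. So this part of the integral is at most
$$\int_{B(\rho+1)\setminus\Gamma}\delta(u)\int_{\|z\|\ge\delta(u)}\frac{dz}{\|z\|^{d+1}}\,du=\omega\operatorname{vol}(B(\rho+1)\setminus\Gamma).$$
Apply Lemma 2(c). ∎

## Appendix B: Probability

We use the following central limit theorem, with $\beta=2L$.

**Theorem 12 (Zhai, 2018, Theorem 1.1)** *Let $X_1,\ldots,X_n$ be i.i.d in $\mathbb R^d$ with mean zero, covariance $\Sigma$ and $\|X_i\|\le\beta$. The quadratic Wasserstein distance between $n^{-1/2}\sum_iX_i$ and the centred Gaussian with covariance $\Sigma$ is at most $5\sqrt d\,\beta(1+\log n)/\sqrt n$.*

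The prior in Section 2 is the conjugate prior of Diaconis and Ylvisaker (1979). We recall their argument.

**Lemma 13** *There is a probability measure $\Pi$ on $\Omega$ with positive continuous density and the following property. If $a$ is drawn from $\Pi$ and the costs are then drawn from $\nu_a$, we have $\mathbb E[a_{n+1}\mid a_1,\ldots,a_n]=m_n$ for all $n\ge0$.*

**Proof** For $m\in\Omega$ the function $\psi(\theta)-\theta\cdot m$ is strictly convex and attains its minimum. Hence it grows at least linearly in $\|\theta\|$. Give $\theta$ the density proportional to $\exp(\theta\cdot m_0-\psi(\theta))$ and let $\Pi$ be the law of $\nabla\psi(\theta)$. Since $\nabla\psi$ is a diffeomorphism, $\Pi$ has a positive continuous density.

The posterior density of $\theta$ is proportional to $\exp\big((n+1)(\theta\cdot m_n-\psi(\theta))\big)$. We have $m_n\in\Omega$, because $m_n$ is a convex combination of points of $\overline\Omega$ with positive weight on $m_0\in\Omega$. So this density and its gradient decay exponentially, and the gradient has integral zero. This says the posterior mean of $\nabla\psi(\theta)=\mathbb E[a_{n+1}\mid\theta]$ is $m_n$. ∎

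## Appendix C: A Singular Integral

The following is due to Calderón and Zygmund (1956). See also Section 5.2 of Grafakos (2014).

**Theorem 14** *Let $Y$ be a smooth function on the unit sphere with integral zero. For $g\in L^2(\mathbb R^d)$ put*
$$T_Yg(a)=\sup_{0<\varepsilon<1}\Big|\int_{\varepsilon<\|z\|<1}\frac{Y(z/\|z\|)}{\|z\|^d}\,g(a+z)\,dz\Big|.$$
*Then $\|T_Yg\|_{L^2}\le C(d)\|Y\|_\infty\|g\|_{L^2}$.*

**Proof of Lemma 9** Let $g$ be any entry of $H$. Let $Y_1,Y_2,\ldots$ be an orthonormal basis of the spherical harmonics of positive degree, ordered by degree. Then $\|Y_j\|_\infty\le Cj^d$.

On $B(\rho)$ the function $T_{Y_j}g$ depends only on the restriction of $g$ to $B(\rho+1)$, which is square-integrable. By Theorem 14 the series $\sum_jj^{-d-2}T_{Y_j}g$ converges in $L^2(B(\rho))$ for every $\rho$. Hence almost every $a$ satisfies
$$\sup_j\ j^{-d-2}\,T_{Y_j}g(a)<\infty\quad\text{for every entry }g\text{ of }H.\tag{5}$$
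This condition does not involve $\xi$.

Fix such an $a$, let $\xi$ be any Schwartz function, and put $\varepsilon=N^{-1/2}$. For each $s>0$ and unit vector $\sigma$, the substitution $r\mapsto r/s$ gives
$$\Big|\int_\varepsilon^1g(a+rs\sigma)\frac{dr}r-\int_\varepsilon^1g(a+r\sigma)\frac{dr}r\Big|\le2\Lambda|\log s|.$$
Write $y=s\sigma$ in polar coordinates. Since $\xi(y)\log\|y\|$ is integrable, we get
$$\int_\varepsilon^1\int\xi(y)g(a+ry)\,dy\,\frac{dr}r=\int_{\varepsilon<\|z\|<1}\frac{Y(z/\|z\|)}{\|z\|^d}\,g(a+z)\,dz+O(1),$$
where $Y(\sigma)=\int_0^\infty\xi(s\sigma)s^{d-1}ds$.

The function $Y$ is smooth and its integral over the sphere is $\int\xi$. So it has a uniformly convergent expansion $Y=\omega^{-1}\int\xi+\sum_j\beta_jY_j$, with coefficients $\beta_j$ decaying faster than any power of $j$. The constant term contributes the corresponding entry of $(\int\xi)I_N(a)$. The other terms contribute at most $\sum_j|\beta_j|T_{Y_j}g(a)$ in absolute value. This is finite by (5) and independent of $N$. ∎

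## References

D. Anderson and D. Leith. Universal algorithms: beyond the simplex. 2020. Revised as *Lazy online gradient descent is universal on polytopes*, arXiv:2004.01739. Numbered references are to the version with the first title.

D. Anderson and D. Leith. The lazy online subgradient algorithm is universal on strongly convex domains. *Advances in Neural Information Processing Systems*, 2021.

D. Azagra, A. Cappello and P. Hajłasz. A geometric approach to second-order differentiability of convex functions. *Proceedings of the American Mathematical Society, Series B*, 10, 2023.

L. D. Brown. *Fundamentals of Statistical Exponential Families*. Institute of Mathematical Statistics, 1986.

A. P. Calderón and A. Zygmund. On singular integrals. *American Journal of Mathematics*, 78:289–309, 1956.

A. P. Dawid. Statistical theory: the prequential approach. *Journal of the Royal Statistical Society A*, 147:278–292, 1984.

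P. Diaconis and D. Ylvisaker. Conjugate priors for exponential families. *Annals of Statistics*, 7:269–281, 1979.

J. Duchi and F. Ruan. Asymptotic optimality in stochastic optimization. *Annals of Statistics*, 49:21–48, 2021.

L. Grafakos. *Classical Fourier Analysis*. Third edition, Springer, 2014.

R. Huang, T. Lattimore, A. György and C. Szepesvári. Following the leader and fast rates in linear prediction: curved constraint sets and other regularities. arXiv:1702.03040, 2017.

W. Kotłowski. On minimaxity of Follow the Leader strategy in the stochastic setting. *Theoretical Computer Science*, 742, 2018.

J.-M. Lasry and P.-L. Lions. A remark on regularization in Hilbert spaces. *Israel Journal of Mathematics*, 55:257–266, 1986.

J. J. Mayo. Minimax-optimal small-loss bounds for online linear optimisation on $\ell_p$ balls. arXiv:2610.36097, 2026.

H. B. McMahan. A survey of algorithms and analysis for adaptive online learning. *Journal of Machine Learning Research*, 18, 2017.

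P. McMullen. On the inner parallel body of a convex body. *Israel Journal of Mathematics*, 19:217–219, 1974.

J.-J. Moreau. Proximité et dualité dans un espace hilbertien. *Bulletin de la Société Mathématique de France*, 93:273–299, 1965.

J. Rissanen. Universal coding, information, prediction, and estimation. *IEEE Transactions on Information Theory*, 30:629–636, 1984.

K. Skouras and A. P. Dawid. On efficient point prediction systems. *Journal of the Royal Statistical Society B*, 60:765–780, 1998.

K. Skouras and A. P. Dawid. On efficient probability forecasting systems. *Biometrika*, 86:765–784, 1999.

E. M. Stein. *Singular Integrals and Differentiability Properties of Functions*. Princeton University Press, 1970.

T. Tsuchiya and S. Ito. Fast rates in stochastic online convex optimization by exploiting the curvature of feasible sets. *Advances in Neural Information Processing Systems*, 2024.

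A. Zhai. A high-dimensional CLT in $\mathcal W_2$ distance with near optimal convergence rate. *Probability Theory and Related Fields*, 170:821–845, 2018.
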